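# Bounding the Target Risk under Gradual Shift with Two Triangle Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain alignment methods rely on bounds that control the target risk through the source risk and a distance between unlabeled distributions. In this paper, we revisit the optimal transport (OT) bound that Koç, Soen, Li and Sugiyama (2026) obtained under *gradual shift* and *probabilistic margin* assumptions. We show that it follows from two applications of the triangle inequality. The reason is that gradual shift constrains every point in the support of a source class, so one point that meets the margin is enough. The proof needs no union bound, tail estimate, OT duality or earlier adaptation bound. It also gives a stronger statement: the classifier need not be surjective, and the constant depends on neither the number of classes nor the probability that the margin fails. Finally, we settle a range of parameters that the published statement allows but its proof does not cover.

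## 1. Introduction

A classifier trained on one distribution is often used on another, for which no labels are available. Unsupervised domain adaptation (DA) commonly responds by minimizing the source risk together with a distance between the source and target outputs. This can fail, because two output distributions may agree while their classes are mismatched. The main result of Koç et al. (2026, Theorem 3.1) gives conditions that exclude such failures. Under their gradual shift (GS) and probabilistic margin (PM) assumptions, a multiple of the Wasserstein regularized risk bounds the target risk.

Their proof passes through three lemmas and a corollary, and imports a further inequality from Koç et al. (2025). Its longest part estimates the probability that a target output lies close to a source class with the wrong label. We observe that the event being estimated cannot occur, and that a single source point certifies this. Once the estimate is gone, the theorem follows by averaging two pointwise inequalities.

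**Notation.** Let $\mathcal Y$ be a finite label set, identified with the vertices of the simplex $\triangle(\mathcal Y)$. Let $p,q$ be the source and target distributions on $\mathcal X\times\mathcal Y$, and let $f\colon\mathcal X\to\triangle(\mathcal Y)$ be a measurable classifier. Throughout, the loss $\ell$ is a metric on $\triangle(\mathcal Y)$, and $\ell(z,A)\doteq\inf_{v\in A}\ell(z,v)$. As usual in OT, the metric space is separable and measures are Borel, so each measure is carried by its support.

The source risk is $\epsilon_p(f)\doteq\mathbb E_{(x,y)\sim p}\,\ell(f(x),y)$, and likewise for $q$. We write
$$P_y\doteq f_\sharp p_{\mathrm x|\mathrm y}(\cdot\mid y),\qquad S_y\doteq\operatorname{supp}P_y,\qquad S\doteq\bigcup_{y}S_y$$
for the source output laws and their supports. As in Koç et al. (2026), every label has positive source probability, and $\rho\doteq\max_y q_{\mathrm y}(y)/p_{\mathrm y}(y)\ge1$.

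## 2. Background and Related Work

### 2.1. Optimal Transport

Only a definition is needed from OT.

**Definition 2.1** (Wasserstein distance). The distance between the output marginals is
$$W\doteq W_{1,\ell}(f_\sharp p_{\mathrm x},f_\sharp q_{\mathrm x})\doteq\inf\mathbb E\,\ell(V,Z),$$
where the infimum runs over all couplings of $V\sim f_\sharp p_{\mathrm x}$ and $Z\sim f_\sharp q_{\mathrm x}$.

### 2.2. Domain Adaptation Upper Bounds

The Wasserstein regularized risk is $\mathcal R_\lambda(f)\doteq\epsilon_p(f)+\lambda W$. Koç et al. (2026, Theorem 3.1) assume $\mathrm{GS}(a,b,s,\varepsilon)$ and $\mathrm{PM}(M,\eta)$, both recalled in Section 3. They further assume that $f$ is surjective, that $|\mathcal Y|\eta<1$, and that $\varepsilon\le M/(2d)$ for a positive integer $d$. Their conclusion is
$$\epsilon_q(f)\le\rho\,\mathcal R_\lambda(f),\qquad \lambda=\frac{s(s+1)}{d(d-1)}\,\frac{b}{\rho a(1-|\mathcal Y|\eta)}.\tag{1}$$

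For $\lambda$ to be defined, one needs $a>0$ and $d\ge2$. Their proof also tacitly takes $d\le s$, since it sums over the first $d$ of $s$ mixture components. Theorem 3.1 below covers this whole range, and we treat $d>s$ afterwards.

### 2.3. Related Work

The closest work is Appendix A of Koç et al. (2026), which contains the only earlier proof of (1) known to us. We keep its plan of comparing both the target risk and $W$ with $\varepsilon$, and then eliminating $\varepsilon$. The distance to $S$ appears there as a dual test function, and the triangle inequality that we use for the margin appears there under an integral. Our contribution is to apply that inequality at a single point, and to carry out the plan without the intermediate results.

Comparing risks class by class, with label ratios as weights, is standard; see, e.g., Shui et al. (2021). The expected distance to a support was used for alignment by Tong et al. (2022), and enters the risk bounds of Dhouib & Maghsudi (2022).

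**Assumptions.** GS and PM are taken from Koç et al. (2026). They descend from the gradual shift condition of Koç et al. (2025) and the connectedness and separation conditions of Wu et al. (2019), who already used a source margin to rule out mismatched classes.

## 3. Domain Alignment from a Single Separated Point

The first assumption arranges each target class in layers around the corresponding source class.

**Assumption 3.1** (Gradual Shift). $\mathrm{GS}(a,b,s,\varepsilon)$ holds if each target conditional is a mixture
$$q_{\mathrm x|\mathrm y}(\cdot\mid y)=\sum_{i=1}^s r_i\,q^{(i)}_{\mathrm x|\mathrm y}(\cdot\mid y),\qquad 0<a\le r_i\le b,$$
whose output laws $Q_y^i\doteq f_\sharp q^{(i)}_{\mathrm x|\mathrm y}(\cdot\mid y)$ satisfy
$$(i-1)\varepsilon\le\ell(u,z)\le i\varepsilon\qquad\text{for }(P_y\otimes Q_y^i)\text{-almost all }(u,z).$$

The product measure is the one used by Koç et al. (2026, proof of Lemma A.1). The second assumption separates the source classes.

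**Assumption 3.2** (Probabilistic Margin). For $\eta\ge0$, $\mathrm{PM}(M,\eta)$ holds if
$$P_y\big(\{u:\ell(u,S_{y'})\ge M\}\big)\ge1-\eta\qquad\text{for all }y\ne y'.$$

**Analysis.** We use PM only to know that the displayed set contains a point of $S_y$.

**Theorem 3.1.** *Suppose that $\mathrm{GS}(a,b,s,\varepsilon)$ and $\mathrm{PM}(M,\eta)$ hold with $\eta<1$, and that $\varepsilon\le M/(2d)$ for an integer $2\le d\le s$. Then*
$$\epsilon_q(f)\le\rho\,\epsilon_p(f)+\frac{s(s+1)}{d(d-1)}\,\frac ba\,W.\tag{2}$$

*Proof Sketch.* A target output in layer $i$ is within $i\varepsilon$ of its entire source class, so its loss exceeds that of a source output of the same class by at most $i\varepsilon$. It is also within $i\varepsilon$ of any point of that class that meets the margin, and hence at least $M-i\varepsilon$ away from the other classes. For $i\le d$, moving it to any source output therefore costs at least $(i-1)\varepsilon$. Averaging these two facts over the layers gives (2). The complete proof is in Appendix A. □

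If $|\mathcal Y|\eta<1$, then $\eta<1$ and $1/(1-|\mathcal Y|\eta)\ge1$, so (2) implies (1). Applying the theorem to a reweighted source distribution likewise gives the upper bound in Koç et al. (2026, Corollary 4.1). Table 1 shows what becomes of each step of the original argument.

*Table 1.* The proof of Koç et al. (2026) and the present proof.

| Original step | Tools used | Here |
|---|---|---|
| Lemma A.1 | Transfer of tail probabilities from target to source; union bound over labels | One triangle inequality, at one point |
| Corollary A.1 | Markov's inequality | Not needed |
| Lemma A.2 | Kantorovich–Rubinstein duality; a Lipschitz test function | The definition of $W$ |
| Lemma A.3 | Conditional Wasserstein distances; a variant of Koç et al. (2025, Lemma 3.1); surjectivity | One triangle inequality |
| Theorem A.1 | Convexity of the Wasserstein distance | Not needed |

The disappearance of $\eta$ has a geometric explanation. All of $S_y$ lies within $\varepsilon$ of a point in the first layer, so $S_y$ has diameter at most $2\varepsilon$. One well-separated point thus keeps its whole class well separated. This relies on GS holding almost surely, as it does in the published theorem.

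**Large margins.** The published statement does not exclude $d>s$. In that range a coefficient of one suffices.

**Proposition 3.1.** *Suppose that $\mathrm{GS}(a,b,s,\varepsilon)$ and $\mathrm{PM}(M,\eta)$ hold with $\eta<1$ and $\varepsilon\le M/(2s)$. Then $\epsilon_q(f)\le\rho\,\epsilon_p(f)+W$.*

For $d=s+1$, the coefficient $\rho\lambda$ in (1) is at least one, so the proposition proves (1) in this case too. For every $s$ and every $d\ge s+2$, (1) is false in general, so some restriction on $d$ is necessary. Appendix B gives the proof and the counterexample. Neither is used for Theorem 3.1.

## 4. Conclusion

Under gradual shift, a margin that holds at one source point constrains every target output of that class. This reduces the bound of Koç et al. (2026) to two triangle inequalities and removes its dependence on $\eta$ and $|\mathcal Y|$. It also shows how much is asked by the almost sure form of GS. We have not treated the relaxation in which the layers hold only with high probability.

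## Impact Statement

This work is theoretical and proposes no new algorithm. Since GS involves target labels, a small alignment objective alone should not be read as a certificate of target accuracy.

# Appendix

## A. Proofs

**Theorem A.1** (Theorem 3.1 restated). *Under $\mathrm{GS}(a,b,s,\varepsilon)$ and $\mathrm{PM}(M,\eta)$ with $\eta<1$, if $M\ge2d\varepsilon$ for an integer $2\le d\le s$, then*
$$\epsilon_q(f)\le\rho\,\epsilon_p(f)+\frac{s(s+1)}{d(d-1)}\,\frac ba\,W.$$

*Proof.* Draw a label $Y\sim q_{\mathrm y}$, an independent layer $I$ with $\Pr(I=i)=r_i$, and then $Z\sim Q_Y^I$. The pair $(Z,Y)$ is a target output with its label. The inequalities in GS define a closed set of full measure, which must contain $\operatorname{supp}(P_y\otimes Q_y^i)=S_y\times\operatorname{supp}Q_y^i$. Hence, almost surely,
$$(I-1)\varepsilon\le\ell(Z,u)\le I\varepsilon\qquad\text{for every }u\in S_Y.\tag{3}$$

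Given $Y$, draw $U\sim P_Y$. The triangle inequality, the bound $q_{\mathrm y}\le\rho\,p_{\mathrm y}$ and (3) give
$$\epsilon_q(f)\le\mathbb E\,\ell(U,Y)+\mathbb E\,\ell(Z,U)\le\rho\,\epsilon_p(f)+\varepsilon\sum_{i=1}^s i\,r_i\le\rho\,\epsilon_p(f)+\varepsilon b\,\frac{s(s+1)}2.\tag{4}$$

Next, $\ell(Z,v)\ge(I-1)\varepsilon$ for every $v\in S$ whenever $I\le d$. For $v\in S_Y$, this is (3). For any other $v\in S$, PM with $\eta<1$ supplies a point $u\in S_Y$ with $\ell(u,v)\ge M$, and so
$$\ell(Z,v)\ge\ell(u,v)-\ell(Z,u)\ge2d\varepsilon-I\varepsilon\ge I\varepsilon.$$
In every coupling the source output lies in $S$ almost surely. Therefore
$$W\ge\mathbb E\,\ell(Z,S)\ge\varepsilon\sum_{i=1}^d(i-1)\,r_i\ge\varepsilon a\,\frac{d(d-1)}2.\tag{5}$$
Substituting this bound on $\varepsilon$ into (4) proves the theorem. □

## B. The range $d>s$

*Proof of Proposition 3.1.* Take any coupling $(V,Z)$ of the output marginals. Attach a source label $Y'$ to $V$ and a target label $Y$ to $Z$ by drawing each from its conditional law given the output. Put $m_y\doteq\ell(y,S_y)$. We claim that, almost surely,
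$$\ell(Z,Y)-m_Y\le\ell(Z,V)+\big[\ell(V,Y')-m_{Y'}\big].\tag{6}$$
The bracket is nonnegative because $V\in S_{Y'}$.

If $Y=Y'$, then (6) is the triangle inequality. Suppose that $Y\ne Y'$. By (3), whose derivation used only GS, $\ell(Z,u)\le s\varepsilon$ for every $u\in S_Y$. Thus $\ell(Z,Y)\le s\varepsilon+\ell(u,Y)$, and taking the infimum over $u$ bounds the left side of (6) by $s\varepsilon$. On the other hand, PM supplies $u\in S_Y$ with $\ell(u,V)\ge M$, so $\ell(Z,V)\ge M-s\varepsilon\ge s\varepsilon$. This proves (6).

Since $\rho\ge1$, we may multiply the bracket in (6) by $\rho$. Taking expectations gives
$$\epsilon_q(f)\le\mathbb E\,\ell(Z,V)+\rho\,\epsilon_p(f)+\sum_y\big(q_{\mathrm y}(y)-\rho\,p_{\mathrm y}(y)\big)m_y.$$
The sum is nonpositive, and the infimum over couplings gives the result. □

**Counterexample for $d\ge s+2$.** Take $\mathcal Y=\{0,1\}$ and identify both $\mathcal X$ and $\triangle(\mathcal Y)$ with $[0,1]$. Let $f$ be the identity, let $\ell(u,v)=|u-v|$, and let both label distributions be uniform. Set $\varepsilon=1/(2d)$, $r_i=a=b=1/s$, and
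$$P_0=\delta_0,\qquad P_1=\delta_1,\qquad Q_0^i=\delta_{i\varepsilon},\qquad Q_1^i=\delta_{1-i\varepsilon}.$$
Then $f$ is surjective, $\mathrm{GS}(a,b,s,\varepsilon)$ and $\mathrm{PM}(1,0)$ hold, and $\varepsilon=M/(2d)$. We have $\rho=1$, $\epsilon_p(f)=0$ and $\epsilon_q(f)=\varepsilon(s+1)/2>0$. Coupling each target output with its own label shows that $W\le\epsilon_q(f)$. Hence (1) would give
$$\epsilon_q(f)\le\frac{s(s+1)}{d(d-1)}\,\epsilon_q(f)<\epsilon_q(f),$$
a contradiction. The same example shows that the coefficient of $W$ in Proposition 3.1 cannot be lowered.

**Remark.** Only the output laws matter in this example. To obtain Lebesgue densities on $\mathcal X$, choose a continuous surjection $f$ that takes each of the finitely many output values above on a whole interval, and spread the corresponding mass uniformly over that interval.
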